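\documentclass[twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Filterbank Coding for Atypicality: The Sine-Window MDCT Is
Asymptotically Optimal for Its Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atypicality marks a segment of data as unusual when a universal coder
describes it with fewer bits than the coder for typical data. For
real-valued data, one such coder applies an orthonormal filterbank and
encodes each subband as iid Gaussian. We ask how close this comes to the
entropy rate of a long segment of a stationary Gaussian source with
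spectrum $S$, when the filters have length at most $L$. The number of
channels is free, and the filters may depend on $S$. For integrable
$\ln S$, we show that $L^2$ times the least excess codelength per sample
converges to $\pi^2/4$ times the mean square of $(\ln S)'$, and to infinity
if $\ln S$ has no square integrable derivative. The limit is attained by
the modified discrete cosine transform (MDCT) with a sine window, which
does not depend on $S$. If the limit is finite and $S'\ne0$ almost
everywhere, the sine envelope is also asymptotically necessary in most
channels. Finally, for nonconstant continuously differentiable $\ln S$, the
best trees that repeat one pair of filters have an excess of order
$L^{-6/5}$. The best Daubechies trees have order $L^{-6/7}$, which is worse
than the block DFT.
\end{abstract}

\section{Introduction}

A signal with memory can be compressed by predicting it, or by rotating it
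until its coordinates look independent. The second approach is attractive
when little is known about the signal, since one fixed transform and a list
of variances can describe many different spectra. But no short filter
isolates a frequency, so some dependence always remains. Longer filters
leave less of it, and in return they take longer to fill up. The question
is how to get the most out of a given length.

This matters for atypicality \cite{HSW}, where a segment is discovered only
if some general model gives it a shorter description than the typical model
does. Sabeti and H{\o}st-Madsen \cite{SH} build such descriptions for real
data by combining orthonormal transforms with a sequential iid Gaussian
coder. They propose trees of two-channel filterbanks and the block DFT, and
they point out that the filter transient must be encoded separately. They
show that splitting into subbands can shorten the code. They do not ask how
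much is still lost, or which transform loses least for a given transient.

The purpose of this paper is to answer that question for long Gaussian
segments. Let $\Delta_L(S)$ be the least excess over the entropy rate, in
nats per sample, among all real orthonormal filterbanks with filters of
length at most $L$ and any number of channels. We prove that, whenever $S$
and $\ln S$ are integrable,
\begin{equation}
\lim_{L\to\infty}L^2\Delta_L(S)=\frac{\pi^2}{4}\int_{-\pi}^{\pi}
\left(\frac{S'(\omega)}{S(\omega)}\right)^2\frac{d\omega}{2\pi},
\label{main.eq}
\end{equation}
where the right side is infinite if $\ln S$ has no square integrable
derivative. The sine-window MDCT attains this limit. Thus a transform in
everyday use in audio coding cannot be improved to leading order, even by a
designer who knows the spectrum. The transforms proposed in \cite{SH}
include Daubechies trees, and for smooth nonwhite spectra we find that
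these do not even reach order $1/L$.

Minimizing the excess is the same as maximizing the coding gain \cite{SV},
a problem with a long history. Without a length constraint, the optimum
bank with a given number of channels is a principal component filterbank,
which depends on the spectrum \cite{Vaid} and is optimum for all concave
objectives \cite{AV}. With a length constraint such a bank need not exist
\cite{KV}, and designs are found numerically \cite{MM}. Fischer
\cite{Fischer} showed that realizable two-band splits generally lose rate,
and \cite{dQM} studies the loss of deep hierarchical transforms. For block
transforms, the asymptotics go back to \cite{YP}; see \cite{Thornton} for a
recent comparison of the DCT with the Karhunen--Lo\`eve transform. The MDCT
is due to Princen, Johnson and Bradley \cite{PJB}, and the high coding gain
of its sine-window version has been known since Malvar \cite{Malvar}. To
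our knowledge, neither (\ref{main.eq}) nor the optimality of the MDCT among
all banks of the same length has been established before.

The extremal property of a \emph{single} sine window is classical
\cite{Fejer,Papoulis}. It also gives the ``$\pi$-corrected Heisenberg
limit'' for quantum phase estimation of G\'orecki \emph{et al.}
\cite{GDWB}, and we borrow their idea of localizing with a bandlimited
prior. What connects it to coding is that the excess codelength is a Bayes
risk for estimating $\ln S(\omega)$ from the index of a subband.

\section{Atypicality}

We first recall the coder of \cite{SH}. Logarithms are natural, and the
codelength of real data is minus the logarithm of a coding density. A
segment $x^l$ has a typical codelength $\cL_t$, and a codelength $\cL_a$
under a universal coder. It is \emph{atypical} if $\cL_a$, plus a header of
$O(\ln l)$ nats, is smaller than $\cL_t$.

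For zero-mean iid Gaussian data with unknown variance, the sufficient
statistic method of \cite{SH} encodes $y_1$ with a default density, which
we take to be Gaussian. Its predictive densities for $y_2,\ldots,y_n$
multiply to
\begin{equation}
\Gamma(n/2)\,|y_1|\,\Big(\pi\sum_{i=1}^n y_i^2\Big)^{-n/2}.
\label{ssm.eq}
\end{equation}
An orthonormal change of coordinates has unit Jacobian. We can therefore
transform the segment and use (\ref{ssm.eq}) separately in each subband.

\section{Filterbank Models}

Write $\av{u}=\frac1{2\pi}\int_{-\pi}^{\pi}u(\omega)d\omega$. A
\emph{spectrum} is an even $2\pi$-periodic function $S\ge0$ such that $S$
and $f=\ln S$ are integrable. The Gaussian process with this spectrum has
entropy rate $h(S)=\frac12\av{\ln(2\pi eS)}$. We put $I(f)=\av{f'^2}$ if
$f$ agrees almost everywhere with an absolutely continuous periodic
function with square integrable derivative, and then we use that version of
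$f$. Otherwise $I(f)=\infty$. The letters $c,C$ denote positive constants
that may change from line to line.

\begin{defn}
A \emph{filterbank} $\cH$ consists of $M\ge1$ real finitely supported
sequences $h_0,\ldots,h_{M-1}$ whose shifts by multiples of $M$ form an
orthonormal basis of $\ell^2(\mathbb Z)$. It has \emph{length} at most $L$
if each $h_k$ is supported on $L$ consecutive samples. With $H_k$ the
frequency response of $h_k$ and $\sigma_k^2=\av{S|H_k|^2}$, its
\emph{redundancy} is
\[
\Delta(\cH,S)=\frac1{2M}\sum_k\ln\sigma_k^2-\frac12\av{\ln S}.
\]
The infimum over all filterbanks of length at most $L$, with any $M$, is
$\Delta_L(S)$.
\end{defn}

Since $M$ is free, this covers block transforms, lapped transforms, pruned
trees, and periodically time-varying banks.

\subsection{Codelength}

To encode $x^l$, we take the basis vectors that lie inside the segment and
apply (\ref{ssm.eq}) to each channel. The orthogonal complement of these
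vectors in $\mathbb R^l$ is supported on the first and last $L$ samples. We
encode its coordinates, in any orthonormal basis, with the default density.
This is our version of the transient, and it keeps the code decodable. As
in the experiments of \cite{SH}, the typical coder is a linear predictor.
Throughout, let
\[
J(u)=e^u-1-u.
\]

\begin{thm}\label{code.thm}
Let $x^l$ be a segment of a zero-mean stationary Gaussian process with
spectrum $S$, and let the typical model be a stable Gaussian autoregression
with spectrum $S_0$. For a fixed filterbank, in probability as
$l\to\infty$,
\begin{align*}
\cL_a/l&\to h(S)+\Delta(\cH,S),\\
(\cL_t-\cL_a)/l&\to\tfrac12\av{J(\ln S-\ln S_0)}-\Delta(\cH,S).
\end{align*}
\end{thm}
\begin{IEEEproof}
Each channel has $n=l/M+O(1)$ outputs. They form a stationary Gaussian
sequence with a spectral density, which is therefore ergodic. By
(\ref{ssm.eq}) and Stirling's formula, channel $k$ costs
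$\frac n2\ln(2\pi e\sigma_k^2)+o(n)$. The cost of the transient is bounded
in probability. This gives the first limit. The ergodic theorem, applied to
the prediction errors, gives
$\cL_t/l\to\frac12\av{\ln(2\pi S_0)+S/S_0}$, and the second limit follows.
\end{IEEEproof}

The term $\frac12\av{J(\ln S-\ln S_0)}$ is the divergence rate between the
two sources. So the redundancy is a detection threshold. Long segments are
found if their divergence rate is above it, and missed if it is below.

\subsection{Redundancy as a Bayes Risk}

Let $p_k=|H_k|^2/M$. Parseval's identity for two unit impulses gives
$\sum_{k,j}h_k[a-jM]h_k[a+n-jM]=\delta[n]$. Summing over $0\le a<M$ and
taking Fourier transforms, we get
\begin{equation}
\sum_kp_k(\omega)=1,\qquad\av{p_k}=1/M.
\label{pou.eq}
\end{equation}
We can therefore think of $\omega$ as uniformly distributed, and of $k$ as
a noisy observation of it, with conditional probability $p_k(\omega)$.

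\begin{lem}\label{risk.thm}
For all real numbers $\lambda_k$,
\begin{equation}
2\Delta(\cH,S)\le\sum_k\av{p_kJ(f-\lambda_k)},
\label{risk.eq}
\end{equation}
with equality for $\lambda_k=\ln\sigma_k^2$. Furthermore, the function
$R(\omega)=\sum_kp_k(\omega)J(f(\omega)-\lambda_k)$ satisfies
\begin{equation}
R(\omega)+R(\omega')\ge2\rho(\omega,\omega')
\ln\cosh\frac{f(\omega)-f(\omega')}2,
\label{two.eq}
\end{equation}
where $\rho(\omega,\omega')=\sum_k\min\{p_k(\omega),p_k(\omega')\}$.
\end{lem}
\begin{IEEEproof}
The $k$th term of (\ref{risk.eq}) equals
$(\sigma_k^2e^{-\lambda_k}-1+\lambda_k)/M-\av{p_kf}$. Minimize over
$\lambda_k$ and use (\ref{pou.eq}). For (\ref{two.eq}), which is Le Cam's
two-point argument, replace both weights by their minimum and use
$\min_\lambda[J(u-\lambda)+J(v-\lambda)]=2\ln\cosh\frac{u-v}2$.
\end{IEEEproof}

As a first example, take the real block DFT of length $L$, and suppose $f$
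is Lipschitz. Let
\[
K_L(\xi)=\frac1L\Big|\sum_{n=0}^{L-1}e^{-in\xi}\Big|^2
\le\frac{\pi^2}{L\xi^2},\qquad|\xi|\le\pi,
\]
be the Fej\'er kernel, for which $\av{K_L}=1$. The squared responses of the
cosine and sine channels at $\theta=2\pi k/L$ add up to
$K_L(\omega-\theta)+K_L(\omega+\theta)$. Using $\lambda=f(\theta)$ for both
in (\ref{risk.eq}), we get
\begin{equation}
\Delta(\mathrm{DFT},S)\le C\av{\xi^2K_L}\le C/L.
\label{dft.eq}
\end{equation}

For a bound in the other direction, let $\cH$ be any bank of length at most
$L$. For a set $A$ of channels, $\sum_{k\in A}p_k-\frac12$ is a
trigonometric polynomial of degree less than $L$ that is bounded by
$\frac12$. By Bernstein's inequality \cite{Zygmund}, its derivative is
bounded by $L/2$. The total variation distance $1-\rho(\omega,\omega+t)$ is
therefore at most $L|t|/2$. Averaging (\ref{two.eq}) over $\omega$ gives
\begin{equation}
4\Delta_L(S)\ge\av{\ln\cosh\frac{f(\cdot+t)-f}2},\quad|t|\le\frac1L.
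\label{mod.eq}
\end{equation}
For smooth nonconstant $f$ this is of order $L^{-2}$. We now close the gap
between the two bounds.

\section{The Optimum Filterbank}

For even $M$, let $\omega_k=(k+\frac12)\pi/M$ and
$v(t)=\sin(\pi t/2)$ on $[0,2]$. The sine-window MDCT has the filters
\begin{equation}
h_k[n]=\sqrt{\frac2M}\,v\Big(\frac{n+\frac12}M\Big)
\cos\Big(\omega_k\Big(n+\frac{M+1}2\Big)\Big)
\label{mdct.eq}
\end{equation}
for $0\le n<2M$ and $0\le k<M$. It is an orthonormal filterbank
\cite{PJB,Malvar}. For $L\ge4$ we let $\cS_L$ be this bank with
$M=2\lfloor L/4\rfloor$, so that its length is at most $L$.

\begin{thm}\label{main.thm}
For every spectrum $S$, with $f=\ln S$,
\[
\lim_{L\to\infty}L^2\Delta_L(S)
=\lim_{L\to\infty}L^2\Delta(\cS_L,S)=\frac{\pi^2}4I(f).
\]
\end{thm}

For example, a first order autoregression with coefficient $a$ has
$f'=-2\sum_{n\ge1}a^n\sin n\omega$, so that for $0<|a|<1$
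\[
\Delta_L(S)\sim\frac{\pi^2a^2}{2(1-a^2)L^2}.
\]
A first order predictor has no redundancy for this source. The loss is the
price of coding orthonormal coordinates independently.

The proof of the theorem needs two lemmas.

\subsection{Lower Bound}

Shift each $h_k$ so that it is supported on $\{0,\ldots,L-1\}$, which does
not change $p_k$. Fix an integer $r\ge1$ and let $s=\lceil L/r\rceil$. We
demodulate $h_k$ at a frequency $\theta$ and average over $s$ samples:
\begin{equation}
y_{k,\theta}[n]=\frac1{\sqrt{Ms}}\sum_{t=0}^{s-1}
h_k[n-t]e^{-i\theta(n-t)}.
\label{y.eq}
\end{equation}
The squared modulus of the Fourier transform of this sequence is
\[
q_{k,\theta}(\xi)=K_s(\xi)p_k(\theta+\xi).
\]
Its support lies in the $r+1$ blocks $\{js,\ldots,(j+1)s-1\}$,
$0\le j\le r$. Let $\beta_{k,\theta}\in\mathbb R^{r+1}$ list the Euclidean
norms of the blocks. By (\ref{pou.eq}), $\sum_k|\beta_{k,\theta}|^2=1$.

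Let $T$ be the $(r+1)\times(r+1)$ matrix with $\frac12$ on the two
diagonals next to the main diagonal and zeros elsewhere. Its eigenvalues
are $\mu_j=\cos\frac{j\pi}{r+2}$, $1\le j\le r+1$. The unit eigenvector for
$\mu_1$ is
\[
z[j]=\sqrt{\frac2{r+2}}\sin\frac{(j+1)\pi}{r+2},\qquad0\le j\le r.
\]
Write $\beta^\perp$ for the component of $\beta$ orthogonal to $z$, and put
\[
Z(\theta)=\sum_k|\beta_{k,\theta}^\perp|^2\in[0,1].
\]

\begin{lem}\label{lower.thm}
Suppose $I(f)<\infty$, and fix $r$ and $\delta>0$. As $L\to\infty$,
uniformly over banks of length at most $L$ and over real $\lambda_k$,
\begin{multline}
s^2\sum_k\av{p_k\min\{(f-\lambda_k)^2,\delta^2\}}\\
\ge2(1-\mu_1)I(f)+2(\mu_1-\mu_2)\av{f'^2Z}-o(1).
\label{lower.eq}
\end{multline}
\end{lem}
\begin{IEEEproof}
Drop the indices $k,\theta$ for a moment. The Cauchy--Schwarz inequality on
each block gives
\[
\left|\av{qe^{is\xi}}\right|=\Big|\sum_ny[n+s]\overline{y[n]}\Big|
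\le\beta^TT\beta.
\]
Hence, for every phase $\phi$,
\begin{multline}
\av{q\,(1-\cos(s\xi+\phi))}\\
\ge(1-\mu_1)|\beta|^2+(\mu_1-\mu_2)|\beta^\perp|^2.
\label{fejer.eq}
\end{multline}
This is Fej\'er's inequality \cite{Fejer} with a remainder.

Now define, averaging over $\xi$,
\[
G(\theta)=s^2\sum_k\av{q_{k,\theta}
\min\{(f(\theta+\xi)-\lambda_k)^2,\delta^2\}}.
\]
The average of $G$ over $\theta$ is the left side of (\ref{lower.eq}). Fix
a point $\theta$ where $a=f'(\theta)$ exists, and suppose first that
$0<2|a|\le s\delta$. The function
\[
\psi(u)=2a^2\big(1-\cos(su/a)\big)
\]
takes values in $[0,4a^2]$, has Lipschitz constant $2|a|s$, and satisfies
$\psi(u)\le s^2\min\{u^2,\delta^2\}$. Let
$\epsilon(\xi)=f(\theta+\xi)-f(\theta)-a\xi$ for $|\xi|\le\pi$. Then, with
$\phi_k=s(f(\theta)-\lambda_k)/a$,
\begin{align*}
\psi(f(\theta+\xi)-\lambda_k)\ge{}&2a^2(1-\cos(s\xi+\phi_k))\\
&-\min\{2|a|s|\epsilon(\xi)|,4a^2\}.
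\end{align*}
Multiply by $q_{k,\theta}$, average, and sum over $k$. By (\ref{fejer.eq})
and (\ref{pou.eq}),
\begin{equation}
G(\theta)\ge2a^2\big[1-\mu_1+(\mu_1-\mu_2)Z(\theta)\big]-E_s(\theta),
\label{local.eq}
\end{equation}
where
\[
E_s(\theta)=\av{K_s\min\{2|a|s|\epsilon|,4a^2\}}.
\]
If $a=0$ or $2|a|>s\delta$, put $E_s(\theta)=4a^2$ instead. The bracket in
(\ref{local.eq}) is at most $2$, so the inequality still holds.

The error $E_s$ depends on neither the bank nor the $\lambda_k$, and
$E_s\le4f'^2$. For $a\ne0$, any $A>0$, and all large $s$, splitting the
average at $|\xi|=A/s$ gives
\[
E_s(\theta)\le2|a|s\sup_{|\xi|\le A/s}|\epsilon(\xi)|+\frac{4\pi a^2}A.
\]
The first term tends to zero because $\epsilon(\xi)=o(\xi)$, and $A$ is
arbitrary. Thus $E_s\to0$ almost everywhere, and $\av{E_s}\to0$ by
dominated convergence. Averaging (\ref{local.eq}) proves the lemma.
\end{IEEEproof}

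\subsection{Upper Bound}

The next lemma says that the MDCT meets this bound. The calculation is in
Appendix~\ref{mdct.app}.

\begin{lem}\label{upper.thm}
Let $f$ be even with $I(f)<\infty$. Let $\Lambda$ be a continuous function
on pairs of values of $f$ with $0\le\Lambda(u,u')\le C(u-u')^2$, and
suppose $\Lambda(u,u')/(u-u')^2\to\frac12$ uniformly as $u-u'\to0$. Then
for the bank (\ref{mdct.eq}),
\[
\lim_{M\to\infty}M^2\sum_k\av{p_k\Lambda(f,f(\omega_k))}
=\frac{\pi^2}8I(f).
\]
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{main.thm}]
Suppose $I(f)<\infty$. Since $J(u)\ge\frac12e^{-\delta}\min\{u^2,\delta^2\}$,
Lemma~\ref{risk.thm} gives, for $\lambda_k=\ln\sigma_k^2$,
\begin{equation}
4e^\delta\Delta(\cH,S)\ge\sum_k\av{p_k\min\{(f-\lambda_k)^2,\delta^2\}}.
\label{trunc.eq}
\end{equation}
We have $L/s\to r$, so by Lemma~\ref{lower.thm}
\[
\liminf_{L\to\infty}L^2\Delta_L(S)\ge\frac{e^{-\delta}}4\,
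2r^2\Big(1-\cos\frac\pi{r+2}\Big)I(f).
\]
Letting $\delta\to0$ and $r\to\infty$ gives the lower bound $\pi^2I(f)/4$.
For the upper bound, use (\ref{risk.eq}) with $\lambda_k=f(\omega_k)$. As
$f$ is bounded, Lemma~\ref{upper.thm} applies to $\Lambda(u,u')=J(u-u')$.
Since $L/M\to2$, it gives $\limsup L^2\Delta(\cS_L,S)\le\pi^2I(f)/4$.

It remains to show that $\liminf L^2\Delta_L(S)<\infty$ implies
$I(f)<\infty$. Let $t=1/L$ and $u_t=f(\cdot+t)-f$. We have
$\ln\cosh(u/2)\ge c\min\{u^2,|u|\}$, so (\ref{mod.eq}) gives
\[
\av{\min\{u_t^2,|u_t|\}}\le Ct^2
\]
along a sequence $t\to0$. The part of $u_t/t$ where $|u_t|\le1$ is then
bounded in $L^2$, and the remaining part tends to zero in $L^1$. But
$u_t/t$ converges to the distributional derivative of $f$. By weak
compactness this derivative is in $L^2$, so $I(f)<\infty$.
\end{IEEEproof}

\subsection{Other Objectives}

The logarithm is not essential. Other uses of a filterbank minimize
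$\frac1M\sum_kF(\sigma_k^2)$ for other concave functions $F$ \cite{AV}. For
instance, $F(x)=x/(1+x)$ gives the error of subband Wiener filtering in
white noise of unit power. Put
\[
\Delta^F(\cH,S)=\frac1M\sum_kF(\sigma_k^2)-\av{F(S)}.
\]

\begin{cor}\label{concave.thm}
Suppose $I(\ln S)<\infty$, and let $F$ be twice continuously differentiable
with $F''<0$ on the range of $S$. Then $L^2\Delta^F(\cS_L,S)$, and $L^2$
times the infimum of $\Delta^F$ over banks of length at most $L$, both
converge to
\[
\frac{\pi^2}2\av{|F''(S)|\,S'^2}.
\]
\end{cor}
\begin{IEEEproof}
The range of $S$ is a compact interval, and it contains every $\sigma_k^2$.
On it define
\[
B(x,b)=F(b)+F'(b)(x-b)-F(x).
\]
By concavity and (\ref{pou.eq}), $\Delta^F\le\sum_k\av{p_kB(S,b_k)}$, with
equality for $b_k=\sigma_k^2$. Choose $\Phi$ with $\Phi'=\sqrt{-F''}$, and
set $\Lambda(\Phi(x),\Phi(b))=B(x,b)$. By Taylor's formula, $\Lambda$
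satisfies the hypotheses of Lemma~\ref{upper.thm} for $f=\Phi(S)$. This
gives the upper bound.

Also, $B(x,b)$ increases as $b$ moves away from $x$. For each
$0<\eta<\frac12$ there is therefore a $\delta>0$ with
$\Lambda(u,u')\ge(\frac12-\eta)\min\{(u-u')^2,\delta^2\}$. Apply
Lemma~\ref{lower.thm} to $\Phi(S)$, and let $r\to\infty$ and $\eta\to0$.
\end{IEEEproof}

So, although an exact principal component filterbank of finite length need
not exist, the MDCT plays its role to leading order, for all these spectra
and objectives at once.

\subsection{Necessity of the Sine Window}

One might hope that a quite different design also attains the limit. The
remainder in Lemma~\ref{lower.thm} rules this out as far as the envelopes
of the filters are concerned. With $h_k$ shifted as before, let $\nu_k$ be
the probability distribution with mass $h_k[n]^2$ at $n/L$. Let $\nu$ have
density $2\sin^2\pi t$ on $[0,1]$. Write $d$ for the Wasserstein distance,
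that is, the $L^1$ distance between distribution functions.

\begin{thm}\label{rigid.thm}
Suppose $I(f)<\infty$ and $f'\ne0$ almost everywhere. If banks $\cH_L$ of
length at most $L$ satisfy $L^2\Delta(\cH_L,S)\to\pi^2I(f)/4$, then
\[
\frac1M\sum_kd(\nu_k,\nu)\to0.
\]
\end{thm}
\begin{IEEEproof}
Fix $r$. Combine (\ref{lower.eq}) and (\ref{trunc.eq}), and then let
$\delta\to0$:
\[
\limsup_{L\to\infty}\av{f'^2Z}\le
\frac{\pi^2/r^2-2(1-\mu_1)}{2(\mu_1-\mu_2)}\,I(f).
\]
The numerator is $O(r^{-3})$ and the denominator is asymptotic to
$3\pi^2/r^2$. For every $\eta>0$ we have
$\av Z\le\av{1_{\{|f'|<\eta\}}}+\eta^{-2}\av{f'^2Z}$. Therefore
\begin{equation}
\lim_{r\to\infty}\limsup_{L\to\infty}\av Z=0.
\label{Z.eq}
\end{equation}

Let $P_k[j]$ be $M$ times the average of $\beta_{k,\theta}[j]^2$ over
$\theta$. By (\ref{y.eq}) and Parseval's identity, $P_k$ is the
distribution of $\lfloor(n+t)/s\rfloor$, where $n$ has probabilities
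$h_k[n]^2$ and $t$ is independent and uniform on $\{0,\ldots,s-1\}$. If we
place the index $j$ at the point $j/r$, then $d(\nu_k,P_k)\le1/r+r/L$.

For a vector $\beta$ with nonnegative entries,
$\big|\beta-|\beta|z\big|\le\sqrt2|\beta^\perp|$. By Cauchy--Schwarz,
\[
\sum_j\big|\beta[j]^2-|\beta|^2z[j]^2\big|\le3|\beta||\beta^\perp|.
\]
The average of $|\beta_{k,\theta}|^2$ over $\theta$ is $1/M$. Averaging,
summing over $k$, and using Cauchy--Schwarz again, we get
\[
\frac1M\sum_k\sum_j\big|P_k[j]-z[j]^2\big|\le3\av Z^{1/2}.
\]
On $[0,1]$ the distance $d$ is at most the $\ell^1$ distance between the
masses. The distribution with mass $z[j]^2$ at $j/r$ converges to $\nu$ as
$r\to\infty$. The triangle inequality and (\ref{Z.eq}) now give the result.
\end{IEEEproof}

\subsection{Finite Length and Rough Spectra}

Theorem~\ref{main.thm} is asymptotic, and it gives no rate when
$I(f)=\infty$. If we give up the exact constant, both restrictions can be
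removed for spectra of bounded dynamic range. Let $\hat f_n$ be the Fourier
coefficients of $f=\ln S$, and put
\[
V_L=\sum_{n\in\mathbb Z}\min\{n^2/L^2,1\}\,|\hat f_n|^2.
\]

\begin{thm}\label{finite.thm}
Suppose $\sup f-\inf f\le b$. There are constants $c_b,C_b>0$, depending
only on $b$, such that for all $L\ge4$
\[
c_bV_L\le\Delta_L(S)\le\Delta(\cS_L,S)\le C_bV_L.
\]
\end{thm}
\begin{IEEEproof}
For $|u|\le b$ we have $\ln\cosh(u/2)\ge c_bu^2$. Use this in
(\ref{mod.eq}), average over $0\le t\le1/L$, and apply Parseval's identity:
\[
\Delta_L(S)\ge c_b\sum_n|\hat f_n|^2\Big(1-\frac{\sin(n/L)}{n/L}\Big)
\ge c_bV_L.
\]
The upper bound is proved in Appendix~\ref{mdct.app}.
\end{IEEEproof}

For example, if $f$ is piecewise smooth with a jump, then $\Delta_L(S)$ is
of order $1/L$.

\section{Filterbanks and Wavelets in a Tree}

We now return to the trees of \cite{SH}. A two-channel bank has
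$|H_\pm|^2=1\pm g$, where $g$ is a real even trigonometric polynomial with
\begin{equation}
|g|\le1,\qquad g(\omega+\pi)=-g(\omega).
\label{g.eq}
\end{equation}
Both filters have length $m=\deg g+1$. Conversely, every such $g$ comes
from a two-channel bank, by spectral factorization. The Daubechies filters
of order $N$ have $m=2N$ and \cite{Daub}
\begin{equation}
g(\omega)=1-\gamma_N\int_0^\omega\sin^{2N-1}t\,dt,
\label{daub.eq}
\end{equation}
where $\gamma_N=2\Gamma(N+\frac12)/(\sqrt\pi\,\Gamma(N))\le2\sqrt N$. The
choice of spectral factor does not matter below.

Repeat the pair at every internal node of a pruned binary tree of depth
$D$. The result is a bank with $2^D$ channels and length
$(2^D-1)(m-1)+1$. A leaf $w=(w_0,\ldots,w_{n-1})\in\{\pm1\}^n$ accounts for
$2^{D-n}$ channels with the same magnitude response. Merging them, we can
use Lemma~\ref{risk.thm} with one index per leaf and
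\[
p_w(\omega)=\prod_{j<n}\frac{1+w_jg(2^j\omega)}2.
\]
In other words, given $\omega$, the leaf is found by tossing independent
biased coins, one for each level.

The weighting over subtrees in \cite{SH} has the same limiting codelength
per sample as the best subtree, since there are finitely many. It is
therefore enough to optimize over trees. We write $\asymp$ for equality up
to constant factors that depend on $S$.

\begin{thm}\label{tree.thm}
Let $f=\ln S$ be continuously differentiable and nonconstant. As
$L\to\infty$, the least redundancy among pruned trees of length at most $L$
is
\begin{enumerate}
\item $\asymp L^{-6/7}$, if one Daubechies pair, of any order, is used at
all nodes;
\item $\asymp L^{-6/5}$, if one arbitrary pair is used at all nodes;
\item $\asymp L^{-2}$, if each level may have its own pair.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
\emph{Lower bounds.} Choose an interval $U\subset(0,\pi)$ on which
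$|f'|\ge a>0$, and let $\lambda_w=\ln\sigma_w^2$. There are at most $2^D$
leaves. With $\delta=a|U|2^{-D-2}$, the points of $U$ where $f$ is within
$\delta$ of some $\lambda_w$ have measure at most $2^D\cdot2\delta/a=|U|/2$.
On the rest of $U$, $J(f-\lambda_w)\ge c\delta^2$ for every $w$. Thus
\begin{equation}
\Delta\ge c\,4^{-D}.
\label{depth.eq}
\end{equation}

Next, let $\kappa=\max\{1,\sup|g'|\}$, and fix a point
$\xi=(2i+1)\pi/2^{j+1}$, with integers $i,j\ge0$, in the interior of $U$.
Compare the frequencies $\xi+t$ and $\xi-t$. At levels $n>j$ their coins
have the same bias, because $g$ is even and $2^{n+1}\xi\in2\pi\mathbb Z$.
At a level $n\le j$ the probabilities differ by at most $2^n\kappa|t|$. The
leaf is a function of the coins, so
\[
\rho(\xi+t,\xi-t)\ge1-2^{j+1}\kappa|t|.
\]
Choose $t_0\le2^{-j-2}$ such that $[\xi-t_0,\xi+t_0]\subset U$. Integrating
(\ref{two.eq}) over $0<t<t_0/\kappa$ gives
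\begin{equation}
2\Delta\ge\frac1{2\pi}\int_0^{t_0/\kappa}\ln\cosh(at)\,dt\ge c\,\kappa^{-3}.
\label{sharp.eq}
\end{equation}

If $D=0$ or $m=1$, these bounds give $\Delta\ge c$. Otherwise
$2^Dm\le4L$. For an arbitrary pair, $\kappa\le m$ by Bernstein's
inequality, and hence
\[
\Delta\ge c\,(4^{-D})^{3/5}(m^{-3})^{2/5}\ge c\,L^{-6/5}.
\]
For a Daubechies pair, $\kappa\le2\sqrt m$ by (\ref{daub.eq}), and hence
\[
\Delta\ge c\,(4^{-D})^{3/7}(m^{-3/2})^{4/7}\ge c\,L^{-6/7}.
\]
The lower bound in case 3) follows from Theorem~\ref{main.thm}.

\emph{Upper bounds.} Take the full tree of depth $D$, with the pair $g_j$
at level $j$. We estimate the frequency from the leaf. Let $u_j\in[0,\pi]$
be the distance from $2^j\omega$ to $2\pi\mathbb Z$, and let
\[
b_{+1}(u)=u/2,\qquad b_{-1}(u)=\pi-u/2.
\]
Then $u_j=b_{\varepsilon_j}(u_{j+1})$, where $\varepsilon_j=1$ if
$u_j\le\pi/2$ and $\varepsilon_j=-1$ otherwise. Define $\hat u_D=\pi/2$ and
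$\hat u_j=b_{w_j}(\hat u_{j+1})$. This gives
\[
|\hat u_j-u_j|\le\tfrac12|\hat u_{j+1}-u_{j+1}|
+1_{\{w_j\ne\varepsilon_j\}}|\pi-2u_j|.
\]
When $\omega$ is uniform, so is $u_j$. Given $\omega$, the event
$w_j\ne\varepsilon_j$ has probability $(1-\varepsilon_jg_j(u_j))/2$. By
(\ref{g.eq}), the last term above has mean square $\eta(g_j)^2$, where
\begin{equation}
\eta(g)^2=\frac4\pi\int_0^{\pi/2}t^2\big(1-g(\tfrac\pi2-t)\big)dt.
\label{eta.eq}
\end{equation}
Now use (\ref{risk.eq}) with $\lambda_w=f(\hat u_0)$. Since $f$ is even and
Lipschitz, Minkowski's inequality gives
\begin{equation}
\Delta\le C\Big(2^{-D}+\sum_{j<D}2^{-j}\eta(g_j)\Big)^2.
\label{treeup.eq}
\end{equation}

In Appendix~\ref{filters.app} we show that $\eta^2\le CN^{-3/2}$ for
(\ref{daub.eq}), and that for each $n$ there is a pair of length at most
$3n$ with $\eta^2\le Cn^{-3}$. In case 1), take $2^D\asymp L^{3/7}$ and
$N\asymp L^{4/7}$. In case 2), take $2^D\asymp L^{3/5}$ and
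$n\asymp L^{2/5}$. The constants are chosen so that the length is at most
$L$, and (\ref{treeup.eq}) gives the stated orders. In case 3), take
$n_j=\lceil2^{5(D-j)/6}\rceil$ at level $j$. Then
\[
\sum_{j<D}2^{-j}n_j^{-3/2}\le C2^{-D},\qquad
1+\sum_{j<D}2^j\,3n_j\le C2^D.
\]
The second expression bounds the length, so we can take $2^D\asymp L$, and
$\Delta\le CL^{-2}$.
\end{IEEEproof}

Comparing case 1) with (\ref{dft.eq}), we see that for large $L$ every
Daubechies tree of length at most $L$ has larger redundancy than the block
DFT of length $L$. Case 3) shows that the tree structure is not at fault.
A mistake near the root moves the frequency estimate far, while a long
filter near the leaves adds much to the length. The filters should
therefore get shorter with depth.

\section{Conclusion}

For long Gaussian segments, the redundancy of a filterbank coder is the
divergence rate below which it fails to detect an atypical source. When
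$0<I(\ln S)<\infty$, the shortest filters that bring this threshold down to
$\varepsilon$ have length asymptotic to
$\frac\pi2\sqrt{I(\ln S)/\varepsilon}$, and the sine-window MDCT achieves
this without knowing the spectrum. For continuously differentiable $\ln S$,
a Daubechies tree needs length of order $\varepsilon^{-7/6}$.

The comparison is at equal filter length, with the number of channels free,
and with the segment length tending to infinity first. For short segments
the cost of learning the subband variances also matters, and we have not
optimized it jointly with the transform. The exact constant for spectra
with jumps also remains open.

\appendices

\section{The Sine-Window MDCT}\label{mdct.app}

Let $W(\xi)=\sum_{n=0}^{2M-1}v((n+\frac12)/M)e^{-in\xi}$. For some phase
$\phi_k$,
\[
H_k(\omega)=\frac{e^{i\phi_k}W(\omega-\omega_k)
+e^{-i\phi_k}W(\omega+\omega_k)}{\sqrt{2M}}.
\]
Extend the window by zero. Its second differences are $O(M^{-2})$, except
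for four at the ends that are $O(M^{-1})$. Hence
$|W(\xi)|\sin^2(\xi/2)\le C/M$. Together with $|W|\le2M$ this gives
\begin{equation}
|W(\xi)|\le CM(1+M|\xi|)^{-2},\qquad|\xi|\le\pi.
\label{W.eq}
\end{equation}
For $0\le\omega\le\pi$, the distance from $\omega+\omega_k$ to
$2\pi\mathbb Z$ is at least $|\omega-\omega_k|$. Therefore
\begin{equation}
|H_k(\omega)|^2\le CM(1+M|\omega-\omega_k|)^{-4},\quad0\le\omega\le\pi.
\label{H.eq}
\end{equation}
For $0<\theta<\pi$, let $k(\theta)=\lfloor M\theta/\pi\rfloor$ and
$\theta_M=\omega_{k(\theta)}$, so that $|\theta-\theta_M|\le\pi/(2M)$. For
even functions $\chi_k$,
\begin{equation}
\sum_k\av{p_k\chi_k}=\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi
|H_{k(\theta)}(\omega)|^2\chi_{k(\theta)}(\omega)\,d\omega\,d\theta.
\label{double.eq}
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{upper.thm}]
Substitute $\omega=\theta_M+x/M$ in (\ref{double.eq}). The quantity in the
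lemma becomes
\[
\frac1{\pi^2}\int_0^\pi\!\!\int_{\mathbb R}A_M(\theta,x)B_M(\theta,x)
\,dx\,d\theta,
\]
where
\begin{align*}
A_M&=M^{-1}|H_{k(\theta)}(\omega)|^2\,1_{\{0\le\omega\le\pi\}},\\
B_M&=M^2\Lambda(f(\omega),f(\theta_M)).
\end{align*}
Fix $(\theta,x)$. By convergence of Riemann sums, $W(x/M)/M$ tends to
$\hat v(x)=\int_0^2v(t)e^{-ixt}dt$. By (\ref{W.eq}),
$W(2\theta_M+x/M)/M\to0$. Hence $A_M\to\frac12|\hat v(x)|^2$. If $f$ is
differentiable at $\theta$, then
$M(f(\omega)-f(\theta_M))\to xf'(\theta)$, and so
$B_M\to\frac12x^2f'(\theta)^2$.

To dominate the integrand, let
\[
f^*(\theta)=\sup_{0<|t|\le\pi}\frac{|f(\theta+t)-f(\theta)|}{|t|}.
\]
This is square integrable, by the Hardy--Littlewood maximal theorem
\cite{Zygmund} applied to $f'$. Comparing both $f(\omega)$ and
$f(\theta_M)$ with $f(\theta)$, and using (\ref{H.eq}), we get
\[
A_MB_M\le C(1+|x|)^{-4}(|x|+\pi)^2f^*(\theta)^2,
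\]
which is integrable. Since $v(0)=v(2)=0$, we have
$\int x^2|\hat v|^2dx=2\pi\int_0^2v'^2dt=\pi^3/2$. By dominated
convergence, the limit is
\[
\frac1{\pi^2}\cdot\frac14\cdot\frac{\pi^3}2\int_0^\pi f'^2d\theta
=\frac{\pi^2}8I(f).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{finite.thm}]
Let $\lambda_k$ be the average of $f$ over $[k\pi/M,(k+1)\pi/M]$. Then
$|f-\lambda_k|\le b$, so $J(f-\lambda_k)\le\frac12e^b(f-\lambda_k)^2$. By
Jensen's inequality, $(f(\omega)-\lambda_k)^2$ is at most the average of
$(f(\omega)-f(\theta))^2$ over $\theta$ in the same interval. From
(\ref{risk.eq}), (\ref{H.eq}), (\ref{double.eq}) and Parseval's identity,
\begin{align*}
\Delta(\cS_L,S)&\le C_b\int_0^\pi\!\!\int_0^\pi
\frac{M(f(\omega)-f(\theta))^2}{(1+M|\omega-\theta|)^4}\,d\omega\,d\theta\\
&\le C_b\sum_n|\hat f_n|^2\int_{\mathbb R}
\frac{M\min\{n^2t^2,4\}}{(1+M|t|)^4}\,dt\\
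&\le C_b\sum_n|\hat f_n|^2\min\{n^2/M^2,1\}.
\end{align*}
Since $M\ge L/4$, this is at most $C_bV_L$.
\end{IEEEproof}

\section{Two-Channel Filters}\label{filters.app}

For the Daubechies filters, (\ref{daub.eq}) gives
\[
1-g(\tfrac\pi2-t)=\gamma_N\int_t^{\pi/2}\cos^{2N-1}y\,dy.
\]
Insert this in (\ref{eta.eq}), exchange the integrals, and use
$\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$:
\[
\eta^2\le\frac{4\gamma_N}{3\pi}\int_0^\infty y^3e^{-(2N-1)y^2/2}dy
\le CN^{-3/2}.
\]

For the second family, take the Jackson-type kernel $Q_n=K_n^3/\av{K_n^3}$,
of degree $3(n-1)$. We have $K_n\ge4n/\pi^2$ for $|\xi|\le\pi/n$, and
$K_n\le\min\{n,\pi^2/(n\xi^2)\}$. Therefore
\[
Q_n(\xi)\le Cn(1+n|\xi|)^{-6},\qquad|\xi|\le\pi.
\]
Let $g(\omega)$ be the average over $\xi$ of
$Q_n(\xi)\operatorname{sgn}\cos(\omega-\xi)$. It is even, has degree less
than $3n$, and satisfies (\ref{g.eq}). It thus defines a pair of length at
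most $3n$. For $0\le t\le\pi/2$ and $|\xi|<t$, we have
$\cos(\frac\pi2-t-\xi)>0$. Hence
\[
1-g(\tfrac\pi2-t)\le2\av{Q_n1_{\{|\xi|\ge t\}}}\le C(1+nt)^{-5},
\]
and (\ref{eta.eq}) gives $\eta^2\le Cn^{-3}$.

\end{document}
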